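# PAC Reinforcement Learning with an Almost Value-Equivalent Model: The Horizon Exponent Is Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator can predict values correctly while predicting next states badly. Jiang (2018) considered a model that, outside $K$ unknown state-action pairs, correctly predicts the expected optimal value of each of its own partial repairs. With total reward at most 1, he showed that $\tilde O(K^2H^4/\epsilon^3)$ real trajectories suffice to compete with the worst partial repair. We determine the best possible exponents of the horizon $H$ and of $1/\epsilon$ in this guarantee.

Once $K\ge32\ln H$, every learner needs $\Omega(KH^2/\epsilon^2)$ trajectories, even if it is told which pairs are incorrect. A single incorrect pair already forces $\Omega(H^{2/5}/\epsilon^2)$. We then give an algorithm that explores by undoing its own repairs and uses $\tilde O(K^2H^2/\epsilon^2)$ trajectories. The remaining factor $K$ disappears when the incorrect pairs occupy boundedly many time steps and real transitions have boundedly many successors. Finally, dropping an exponentially small fraction of the tested value functions can make the sample complexity exponential in $K$.

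## 1 Introduction

Reinforcement learning (RL) agents are often trained in a simulator and then corrected with real data. Jiang (2018) showed that the amount of real data can be bounded through the number $K$ of state-action pairs on which the simulator is incorrect, whatever the size of the problem.

Few simulators reproduce next-state distributions on almost every pair. Jiang therefore also gave a lenient definition, under which a pair is correct if it predicts the expectations of certain value functions. His $\tilde O(K^2H^4/\epsilon^3)$ guarantee carries over, and to our knowledge it is still the best available for this definition. He left sharper upper bounds and matching lower bounds open.

We ask how much of the horizon dependence is necessary. One might expect almost none. When total reward is at most 1, learning a whole tabular MDP costs $\tilde O(1/\epsilon^2)$ trajectories per state-action-time triple (Zhang et al. 2024), and here only $K$ triples need to be learned.

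We show that the cost per incorrect pair can be $H^2/\epsilon^2$ (Sec. 4). A decision that the model presents once can be presented about $H$ times by the real environment, without affecting any tested value. We match the exponents of $H$ and $1/\epsilon$ with a new algorithm (Sec. 5), leaving a factor $K$ between the bounds in general. We also show that a natural further relaxation of the definition fails (Sec. 6).

## 2 Preliminaries

The real environment is an episodic MDP $M=(\mathcal S,\mathcal A,P,R,H,\mu)$ with finite but arbitrarily large $\mathcal S$ and $\mathcal A$. States are divided into levels $1,\dots,H$, and each transition advances one level. Rewards are known and non-negative, and sum to at most 1 along any sequence of pairs with one pair per level.

We write $v^\pi_M$ for the expected return of $\pi$, $v_M^\star$ for its maximum, and $V^\star_M$ for the optimal value function. For a pair $x=(s,a)$, let $Pf(x):=\mathbb E_{s'\sim P(x)}f(s')$. All functions vanish after level $H$. The notation $\tilde O$ hides factors polylogarithmic in $K,H,1/\epsilon,1/\delta$, and no dependence on $|\mathcal S|$ or $|\mathcal A|$.

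## 3 Problem formulation

The learner is given a model $\widehat M$ that differs from $M$ only in its transition function $\widehat P$. For a set $Y$ of pairs, the *partial repair* $\widehat M_Y$ uses $P$ on $Y$ and $\widehat P$ elsewhere. Let $f_Y:=V^\star_{\widehat M_Y}$.

### Correctness in value

**Definition 1.** A set $B$ of pairs is *$\xi$-sufficient* if

$$|(P-\widehat P)f_Y(x)|\le\xi\qquad\text{for all }x\notin B\text{ and }Y\subseteq B.\tag{1}$$

Jiang's lenient set of incorrect pairs, $\overline{\mathcal X}_{\xi\text{-inc}}$, is built from the last level upward. A pair is added if it violates the inequality for some subset $Y$ of the pairs already added at later levels. This set is $\xi$-sufficient, since $f_Y$ at level $h+1$ depends only on pairs at levels after $h$. So is the set of pairs whose total variation error exceeds $\xi$.

### Protocol and goal

The learner knows an upper bound $K\ge1$ on $|B|$. It may compute freely with $\widehat M$, and it adaptively collects at most $n$ real trajectories. It *succeeds* if it returns $\pi$ with

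$$v_M^\pi\ge v_B-\epsilon,\qquad v_B:=\min_{Y\subseteq B}v^\star_{\widehat M_Y}.$$

Theorem 1 and Proposition 2 of Jiang (2018) give $n=\tilde O(K^2H^4/\epsilon^3)$ for $B=\overline{\mathcal X}_{\xi\text{-inc}}$ and $\xi=\epsilon/(10H^2)$. Our lower bounds allow randomized, history-dependent policies, both for collecting data and as output.

## 4 The squared horizon is necessary

**Theorem 1.** Let $\epsilon\le1/100$ and $H\ge200$. In each case below there is a model, a set $B$ of $K$ pairs, and a family of environments in which $B$ is $0$-sufficient, $\overline{\mathcal X}_{\xi\text{-inc}}=B$ for all $\xi\in[0,1/2]$, and $v_B=v_M^\star$. A learner that succeeds on every member with probability $2/3$ needs the following number of trajectories, even if it knows $B$. Here $c>0$ is an absolute constant.

- **(a)** If $K\ge32\ln H$, then $n\ge cKH^2/\epsilon^2$.
- **(b)** If $K\ge1$ and $H$ is large enough in terms of $K$, then $n\ge cH^{2K/(K+4)}/(K^2\epsilon^2)$.

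The set $B$ lies in one level. If $K\le2^{H/4}$, every transition can be taken to have at most three successors.

### Turn one decision into many

In our model the agent makes a choice, and the best action wins by about $\epsilon/H$. Which action is best depends on the $K$ incorrect transitions. In the real environment the agent faces the same choice about $H$ times, so not knowing the answer costs order $\epsilon$.

Two things need care. First, Eq. (1) must hold for all $2^K$ partial repairs. We offer a direct route to each incorrect pair, so that any unrepaired pair raises all relevant values to 1. Only the full repair then constrains the construction. Second, repetition must not amplify the information about the answer. We give all wrong actions exactly the same value, so the amplified signal appears only when the learner tries the right one.

### Build the environments

Let $D=\lceil\log_2(K+2)\rceil$ if $K\le2^{H/4}$, and $D=1$ otherwise. Set $m=H-D-3\ge H/2$. Take a finite set $Z\subseteq[0,1]^K$ whose pairwise squared Euclidean distances are at least $\rho K$, where $24/m\le\rho\le1$. Put

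$$\eta=\frac{6\epsilon}{m},\qquad\gamma=\frac{4\eta}{\rho}\le\epsilon,\qquad\theta^z_i=\frac14+\gamma z_i\quad(z\in Z).$$

For $a\in Z$ define the affine function

$$\Lambda_a(u)=\frac12+\frac1{4K}\sum_{i=1}^K\Big(2a_i\big(u_i-\tfrac14\big)-\gamma a_i^2\Big).$$

It satisfies

$$\Lambda_a(\theta^z)=\frac12+\frac{\gamma}{4K}\big(\|z\|^2-\|z-a\|^2\big).\tag{2}$$

Hence $\Lambda_a(\theta^z)+\eta\le\Lambda_z(\theta^z)$ whenever $a\ne z$.

A move that skips levels is implemented by a forced path, identical in the model and in reality. Unlisted actions duplicate a listed action and are identified with it. The model is as follows.

- Level $H$ has states $\top$ and $\bot$. The reward is 1 at $\top$ and 0 everywhere else.
- Level $H-1$ has states $t_1,\dots,t_K$. One pair $x_i$ at $t_i$ leads to $\top$, and the other actions lead to $\bot$. Let $B=\{x_1,\dots,x_K\}$.
- Level $m+2$ has a state $o$ and states $g_a$ for $a\in Z$. Each offers a move to any $t_i$. The state $g_a$ also offers the lotteries $\Lambda_b$ for all $b\in Z$, and the lottery $\Lambda_a+\eta$.
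- Levels $1,\dots,m+1$ have states $s_1,\dots,s_{m+1}$, with $s_1$ initial. At each, action $a\in Z$ leads to $g_a$.

Here the *lottery* $w_0+\sum_iw_iu_i$ moves to $\top$ with probability $w_0$, to $t_i$ with probability $w_i$, and to $\bot$ otherwise. The coefficients above are non-negative and sum to at most $7/8+\eta<1$. When $D>1$, the draw is implemented by a binary tree of forced random moves.

Write $v_z=\Lambda_z(\theta^z)+\eta\in[\frac12,\frac12+\frac\gamma2]$ and $\theta^z_{\max}=\max_i\theta_i^z$. The environment $M_z$ differs from the model in two ways.

1. The pair $x_i$ leads to $\top$ with probability $\theta^z_i$, and otherwise to $\bot$.
2. For $h\le m$, the pair $(s_h,a)$ leads to $s_{h+1}$ with probability $1-1/m$, to $o$ with probability $q_{z,a}/m$, and otherwise to $\top$, where

$$q_{z,a}=\frac{1-v_z+6\epsilon\,\mathbb 1[a\ne z]}{1-\theta^z_{\max}}\in(0,1).$$

**Lemma 1.** In $M_z$, the set $B$ is $0$-sufficient, $\overline{\mathcal X}_{\xi\text{-inc}}=B$ for $\xi\le1/2$, and $v_B=v^\star_{M_z}=v_z$. At $s_1,\dots,s_m$, every action $a\ne z$ has optimal Q-value $\eta$ below that of $z$.

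*Proof.* Outside $B$, only the pairs $(s_h,a)$ with $h\le m$ have changed. If $Y\subsetneq B$, some $t_i$ has value 1. Then $f_Y=1$ at $o$, at $\top$, and at every $g_a$ and $s_h$, so Eq. (1) holds with $\xi=0$.

For $Y=B$, Eq. (2) gives $f_B(g_a)=v_z-\eta\mathbb 1[a\ne z]$. Also $f_B(s_h)=v_z$ and $f_B(o)=\theta^z_{\max}$. Therefore

$$Pf_B(s_h,a)=\Big(1-\frac1m\Big)v_z+\frac{1-q_{z,a}(1-\theta^z_{\max})}{m}=v_z-\eta\mathbb 1[a\ne z]=\widehat Pf_B(s_h,a).$$

So $B$ is $0$-sufficient, and $f_B$ solves the Bellman equations of $M_z$. This gives the claims about values. Each $x_i$ has value error $1-\theta_i^z>1/2$, so Jiang's procedure returns exactly $B$. ∎

The next lemma is a change-of-measure argument, proved in Appendix A.

**Lemma 2.** A learner that succeeds with probability $2/3$ on every $M_z$ has

$$n\ge\frac1{700\gamma^2}\ln\frac{85|Z|}{(m\rho)^2}.$$

*Proof of Theorem 1.* Recall that $\gamma=24\epsilon/(m\rho)$.

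For (a), the Gilbert–Varshamov bound gives $Z\subseteq\{0,1\}^K$ with $|Z|\ge e^{K/8}$ and Hamming distances at least $K/4$. Take $\rho=1/4$. The logarithm in Lemma 2 is at least $K/8-2\ln H\ge K/16$.

For (b), take $Z=\{1/w,2/w,\dots,1\}^K$ with $w=\lceil m^{2/(K+4)}\rceil$, and $\rho=1/(Kw^2)$. Then $m\rho\ge m^{K/(K+4)}/(4K)$, which is at least 24 for large $H$. Moreover $|Z|/(m\rho)^2=K^2w^{K+4}/m^2\ge1$, so the logarithm is at least 1. ∎

**Remark 1.** The hardness comes from pairs that the lenient definition calls correct. If reality were $\widehat M_B$, every $f_Y$ would be unchanged. Yet estimating each $\theta^z_i$ to accuracy $\epsilon/2$ would then solve the problem with $\tilde O(K/\epsilon^2)$ trajectories.

## 5 Undo repairs to explore

The hard instances show that some values must be known to accuracy $\epsilon/H$, which takes about $H^2/\epsilon^2$ visits. An incorrect pair can matter while being visited with probability only $\epsilon$. Estimating every such pair to full accuracy would therefore still cost $1/\epsilon^3$.

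We avoid this as follows. Suppose the value of a state depends strongly on a poorly estimated pair, which was repaired because the model overrated it. Undoing that repair must raise the value of the state substantially. The increase is computable and bounds the estimation error. A policy that pursues the increase either collects it in reality or visits pairs that need more data.

### A ladder of models

Let $\epsilon_0=\epsilon/10$, $\xi=\epsilon/(2H)$, and $\iota=C\ln\frac{KH}{\epsilon\delta}$ for a large absolute constant $C$. Let $\Gamma=K\iota$ unless stated otherwise, and set

$$L=\Big\lceil\log_2\frac1{\epsilon_0}\Big\rceil,\quad\alpha=\frac1{14HL},\quad\lambda=\frac{\alpha\epsilon_0}{40L},\quad N=\Big\lceil\frac\Gamma{\lambda^2}\Big\rceil,\quad T=\lceil K\iota^2\rceil.$$

Let $n_x$ be the number of stored transitions from $x$, and $\widetilde P(x)$ their empirical distribution. Put $b_x=\epsilon_0N/\max(1,n_x)$. For $n_x\ge1$, let $\omega_x=\sqrt{\Gamma/n_x}$, and let the *class* $j_x$ be the least integer $j\ge0$ with $n_x\ge N4^{-j}$.

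The algorithm maintains a set $W$ of pairs certified to lie in $B$. It builds models $M_0,\dots,M_L$, where $M_k$ uses $\widetilde P$ on a set $Y_k\subseteq W$ and $\widehat P$ elsewhere. Write $F_k$, $Q_k$ and $\pi_k$ for the optimal value function, optimal Q-function and a greedy policy of $M_k$.

The sets $Y_k$ are defined together, from the last level upward. For $x\in W$, let $\kappa_x$ be the largest $k\in\{0,\dots,L\}$ with

$$(\widehat P-\widetilde P)F_k(x)>2^kb_x,$$

or $-1$ if there is none. Then

$$x\in Y_k\iff k\le\kappa_x,\quad\text{or}\quad k\ge j_x\text{ and }\widetilde PF_k(x)>\widehat PF_k(x).\tag{3}$$

Higher rungs tolerate more overestimation by the model. The second clause stops well-sampled pairs from hiding the effect of an undone repair at a later level. Our error estimate is

$$e_k=\alpha(2^k\epsilon_0+\Phi_k),\qquad\Phi_k=\sum_{k'=k+1}^L2^{-k'}(F_{k'}-F_k).$$

**Algorithm 1** LADDER($\widehat M$)

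Start with $W=\emptyset$ and no data. Repeat for $T$ epochs:

1. Build the ladder. While some $x\notin W$ with $n_x\ge1$ and some $k$ satisfy
$$(\widehat P-\widetilde P)F_k(x)>\xi+(\widehat P+\widetilde P)e_k(x)+2\omega_x,$$
add $x$ to $W$ and rebuild the ladder.
2. Set $k_0=0$. For $h=1,\dots,H$:
   - Run $\lceil\iota/\epsilon_0^2\rceil$ real trajectories using $\pi_{k_i}$ at each level $i<h$. Let $\bar F_k$ be the average of $F_k$ over the states reached at level $h$.
   - Choose $k_h\in\{k_{h-1},\dots,L\}$ to maximize $\bar F_k-6\cdot2^k\epsilon_0$.
3. Let $\pi$ use $\pi_{k_h}$ at each level $h$. Run it for $N$ trajectories, store their transitions, and record their average return.

Return the policy with the highest recorded return.

**Theorem 2.** Let $\epsilon,\delta\in(0,1/2]$, and let $B$ be an unknown $\epsilon/(2H)$-sufficient set with $|B|\le K$. With probability at least $1-\delta$, Algorithm 1 returns a policy of value at least $v_B-\epsilon$, using $\tilde O(K^2H^2/\epsilon^2)$ trajectories.

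Suppose also that $B$ meets at most $\ell$ levels and every real transition has at most $d$ successors, with $\ell$ and $d$ known. With $\Gamma=\min(K,\ell d)\iota$, the same guarantee holds using $\tilde O(K\min(K,\ell d)H^2/\epsilon^2)$ trajectories.

The proof uses four lemmas. The first collects the concentration statements.

For $u\in[0,1]^B$, let $f^u$ be obtained by backward induction in $\widehat M$ with the Q-value of each $x\in B$ fixed at $u_x$. Let $\mathcal G$ consist of those $f^u$ with range in $[0,1]$. If $W\subseteq B$, then every $F_k$ belongs to $\mathcal G$. Write $\lambda_j=2^j\lambda$, so that $\lambda_L\le1/20$, and write $\widetilde{\mathrm{Var}}$ for variance under $\widetilde P$.

**Lemma 3.** With probability at least $1-\delta$, the following hold in every epoch.

- **(A)** $|(P-\widetilde P)f(x)|\le\omega_x$ for all $f\in\mathcal G$ and all $x$ with $n_x\ge1$.
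- **(B)** For all $0\le j\le L$, all $Y\subseteq B$, and all sets $S\subseteq B$ of sampled pairs with at most one pair per level,
$$\sum_{x\in S}n_x\Big(|(P-\widetilde P)f_Y(x)|-2\lambda_j\widetilde{\mathrm{Var}}f_Y(x)\Big)_+\le\frac{2\Gamma}{\lambda_j}.$$
- **(C)** Every average in Steps 2 and 3 is within $\epsilon_0$ of its expectation.
- **(D)** For $x\in B$, we have $n_x\ge\bar n_x/2-\ln(4K/\delta)$. Here $\bar n_x$ is $N$ times the sum, over earlier epochs, of the probability that the epoch's policy visits $x$.

The next lemma is the central one. It is proved in Appendix C.

**Lemma 4.** If (B) holds and $W\subseteq B$, then $|F_k-f_{Y_k}|\le e_k$ at every state, for every $k$.

**Lemma 5.** Under (A) and (B), $W\subseteq B$ always holds. After Step 1, every pair $x=(s,\pi_k(s))$ satisfies

$$F_k(s)-R(x)-PF_k(x)\le\xi+\frac{\epsilon_0}H+e_k(s)+Pe_k(x)+2^{k+1}b_x\mathbb 1[x\in B].\tag{4}$$

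*Proof.* Suppose $W\subseteq B$ so far. For $x\notin B$, Lemma 4 and Eq. (1) give

$$(\widehat P-P)F_k(x)\le\xi+(\widehat P+P)e_k(x).\tag{5}$$

By (A), exchanging $P$ and $\widetilde P$ changes the expectation of $F_k$ by at most $\omega_x$. It changes that of $e_k$ by at most $2\alpha\omega_x\le\omega_x$. Hence Step 1 never adds a pair outside $B$.

For a greedy pair $x\notin W$, the left side of Eq. (4) is $(\widehat P-P)F_k(x)$. Also $(F_{k'}-F_k)(s)\ge\widehat P(F_{k'}-F_k)(x)$ for every $k'$, so $\widehat Pe_k(x)\le e_k(s)$. There are four cases.

- If $x\notin B$, Eq. (5) gives the claim.
- If $x\in B$ and $n_x=0$, the claim follows from $b_x\ge1$.
- If $x\in B\setminus W$ and $n_x\ge1$, termination of Step 1 gives Eq. (5) with an extra $4\omega_x$.
- If $x\in W$, Eq. (3) gives $Q_k(x)\le R(x)+\widetilde PF_k(x)+2^kb_x$. The left side of Eq. (4) is then at most $2^kb_x+\omega_x$.

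The last two cases are completed by $4\omega_x\le4\lambda\sqrt{N/n_x}\le2\lambda(1+N/n_x)\le\epsilon_0/H+b_x$. ∎

**Lemma 6.** Assume (A)–(C). Let $p(x)$ be the probability that an epoch's policy $\pi$ visits $x$ in $M$. Using the counts at the start of the epoch, define

$$I=\sum_{x\in B}\frac{Np(x)}{\max(1,n_x)}.$$

If $I\le1/2$, then $v^\pi_M\ge v_B-H\xi-3\epsilon_0$.

*Proof.* Expectations are over a real trajectory of $\pi$, with states $s_h$ and pairs $x_h$. Let $G_h=\mathbb E(F_{k_h}-F_{k_{h-1}})(s_h)$ and $G=\sum_hG_h$. The choice of $k_h$ and (C) give

$$G_h\ge4(2^{k_h}-2^{k_{h-1}})\epsilon_0,\qquad\mathbb E(F_{k'}-F_{k_h})(s_h)\le6\cdot2^{k'}\epsilon_0\quad(k'\ge k_{h-1}).$$

The first inequality yields $G\ge4(2^{k_H}-1)\epsilon_0$. The second yields $\mathbb E\Phi_{k_h}(s_h)\le6L\epsilon_0$ and $\mathbb E\Phi_{k_{h-1}}(s_h)\le6L\epsilon_0+G_h$. Thus

$$\sum_{h=1}^H\mathbb E\big[e_{k_{h-1}}(s_h)+e_{k_h}(s_h)\big]\le2H\alpha(2^{k_H}+6L)\epsilon_0+\alpha G\le2^{k_H}\epsilon_0+\frac G2.\tag{6}$$

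Telescoping gives

$$v^\pi_M=\mathbb EF_0(s_1)+G-\sum_h\mathbb E\big[F_{k_h}(s_h)-R(x_h)-PF_{k_h}(x_h)\big].$$

By Lemma 4, $\mathbb EF_0(s_1)\ge v_B-\mathbb Ee_0(s_1)$. Applying Eqs. (4) and (6),

$$v_M^\pi\ge v_B-H\xi-\epsilon_0+\frac G2-2^{k_H}(1+2I)\epsilon_0\ge v_B-H\xi-3\epsilon_0.\qquad∎$$

*Proof of Theorem 2.* Work on the event of Lemma 3, and let $\beta=3+2\ln(4K/\delta)$. By (D), $1+\bar n_x\le\beta\max(1,n_x)$. An epoch with $I>1/2$ therefore has

$$\sum_{x\in B}\min\Big(1,\frac{Np(x)}{1+\bar n_x}\Big)\ge\frac1{2\beta}.$$

Since $\ln(1+y)\ge\min(1,y)/2$ for $y\ge0$, such an epoch increases $\sum_{x\in B}\ln(1+\bar n_x)$ by at least $1/(4\beta)$. This sum never exceeds $K\ln(1+NT)$. For large $C$ we have $4\beta K\ln(1+NT)<T$, so some epoch has $I\le1/2$.

By Lemma 6 and (C), the returned policy has value at least $v_B-H\xi-5\epsilon_0=v_B-\epsilon$. Each epoch uses at most $2N$ trajectories, and $2NT=\tilde O(K\Gamma H^2/\epsilon^2)$. ∎

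Theorem 1(a) with $K=\lceil32\ln H\rceil$ excludes every bound of the form $\mathrm{poly}(K,1/\epsilon)H^{2-c}$ or $\mathrm{poly}(K,H)/\epsilon^{2-c}$ with $c>0$. For $\ell=1$ and $d=3$, the two theorems give the minimax rate $\tilde\Theta(KH^2/\epsilon^2)$ whenever $H\ge200$, $\epsilon\le1/100$ and $32\ln H\le K\le2^{H/4}$.

## 6 Can we test fewer value functions?

Definition 1 tests up to $2^K$ functions. It is tempting to test only $V^\star_{\widehat M}$ and $V^\star_M$, perhaps together with repairs of a few pairs. This is not enough.

**Proposition 1.** For every sufficiently large even $K$, there is a model with $H=4$, a set $B$ of $K$ pairs, a subset $B'$ of size $K/2$, and a family of environments with the following properties.

- In each environment, $f_B=V^\star_M$ and $v_B=v^\star_M$.
- The inequality in Eq. (1) holds with $\xi=0$ for $Y=B$ and for every $Y\subseteq B$ that does not contain $B'$.
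- Succeeding on every member with probability $2/3$ at $\epsilon=1/16$ requires $e^{\Omega(K)}$ trajectories.

The retained tests include all repairs of fewer than $K/2$ pairs, and all but a $2^{-K/2}$ fraction of the subsets of $B$. The proof is in Appendix D.

## 7 Conclusions and discussions

For models that are correct in value outside a few pairs, we draw three conclusions.

1. Knowing where the errors are does not remove the horizon cost, because reality can repeat a decision that the model presents once (Theorem 1).
2. Undoing repairs provides both error estimates and exploratory policies, and attains the optimal exponents of $H$ and $1/\epsilon$ (Theorem 2).
3. Correctness against the intermediate repairs cannot simply be dropped (Proposition 1).

We close with earlier work and what remains open.

- The closest work is Jiang (2018). The setting and the benchmark are his. So are three proof devices: the union bound over partial repairs, the bottom-up construction, and the indexing of pairs by their appearance in the data. Theorem 2 improves his repair guarantee by a factor $H^2/\epsilon$ up to logarithms, and enlarges the tolerance $\xi$ by a factor $5H$.
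- Vemula et al. (2020) plan around incorrect transitions in deterministic problems without resets. Feng, Yin, and Yang (2019) bound the benefit of a model that is uniformly close in distribution. Judging models by their value predictions is the subject of value-aware model learning (Farahmand, Barreto, and Nikovski 2017) and value equivalence (Grimm et al. 2020). We know of no earlier horizon lower bound for Definition 1.
- That greedy action selection can amplify value errors by the horizon is classical (Singh and Yee 1994). Theorem 1 makes this amplification unavoidable for every learner, including those that test actions in reality. Hiding one action behind a flat maximum resembles the ReLU bandit construction of Dong, Yang, and Ma (2021), and leaking transitions appear in the lower bound of Wang, Wang, and Kakade (2021). Our variance calculation follows Azar, Munos, and Kappen (2013), and comparing a ladder of estimates is in the spirit of Lepski (1991).
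- We have not determined the general dependence on $K$, which lies between linear and quadratic. We also do not know whether the exponent $2K/(K+4)$ is optimal for fixed $K$. Our hard instances use large action sets, and the case of boundedly many actions is open.

## References

Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91(3).

Dong, K.; Yang, J.; and Ma, T. 2021. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. In *NeurIPS*.

Farahmand, A.-m.; Barreto, A.; and Nikovski, D. 2017. Value-aware loss function for model-based reinforcement learning. In *AISTATS*.

Feng, F.; Yin, W.; and Yang, L. F. 2019. How does an approximate model help in reinforcement learning? arXiv:1912.02986.

Grimm, C.; Barreto, A.; Singh, S.; and Silver, D. 2020. The value equivalence principle for model-based reinforcement learning. In *NeurIPS*.

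Jiang, N. 2018. PAC reinforcement learning with an imperfect model. In *AAAI*.

Lepski, O. V. 1991. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35(3).

Maurer, A., and Pontil, M. 2009. Empirical Bernstein bounds and sample variance penalization. In *COLT*.

Singh, S., and Yee, R. 1994. An upper bound on the loss from approximate optimal-value functions. *Machine Learning* 16(3).

Vemula, A.; Oza, Y.; Bagnell, J. A.; and Likhachev, M. 2020. Planning and execution using inaccurate models with provable guarantees. arXiv:2003.04394.

Wang, Y.; Wang, R.; and Kakade, S. 2021. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. In *NeurIPS*.

Zhang, Z.; Chen, Y.; Lee, J. D.; and Du, S. S. 2024. Settling the sample complexity of online reinforcement learning. In *COLT*. arXiv:2307.13586.

## A Proof of Lemma 2

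For a policy $\pi$, let $\pi[z]$ be the expected fraction of $s_1,\dots,s_m$ at which it plays $z$, conditional on visiting all of them. The probability of continuing is independent of the action. So $\pi[z]$ does not depend on the environment, and $\sum_z\pi[z]=1$.

Each of these states is reached with probability at least $(1-1/m)^{m-1}>1/3$. Suboptimality equals the expected sum of Q-value gaps along the trajectory, so Lemma 1 gives

$$v_z-v^\pi_{M_z}\ge\frac{m\eta}3(1-\pi[z])=2\epsilon(1-\pi[z]).$$

Success in $M_z$ thus requires $\pi[z]\ge1/2$.

Let $E_z$ be the event that the learner plays $z$ at $s_1,\dots,s_m$ more than $nm\gamma^2/\epsilon^2$ times in total, or outputs a policy with $\pi[z]\ge1/2$. Then $\mathbb P_z(E_z)\ge2/3$. In any run, at most $\epsilon^2/\gamma^2+2\le3\epsilon^2/\gamma^2$ of these events occur.

Define a reference environment, with law $\mathbb P_\circ$, by replacing every $\theta_i^z$ by $1/4$ and every $q_{z,a}$ by $q_\circ=2/3+8\epsilon$. We have $q_\circ(1-q_\circ)\ge3/16$. The definition of $q_{z,a}$ gives $|q_{z,a}-q_\circ|\le2\gamma$ for $a\ne z$, and $|q_{z,z}-q_\circ|\le11\epsilon$. Hence the $\chi^2$-divergence of a transition of $M_z$ from the reference transition is at most

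- $6\gamma^2$ at a pair $x_i$;
- $22\gamma^2/m$ at $(s_h,a)$ with $h\le m$ and $a\ne z$;
- $650\epsilon^2/m$ at $(s_h,z)$ with $h\le m$.

It is zero elsewhere, and each trajectory meets $B$ at most once.

Stop the interaction as soon as the number of plays of $z$ exceeds $nm\gamma^2/\epsilon^2$, before the resulting transition is drawn. The stopped record determines $E_z$, and its divergences sum to at most $700n\gamma^2$ on every path.

Let $\mathcal L$ be the running likelihood ratio. A transition with divergence $\chi^2$ multiplies $\mathcal L^2$ by a factor of conditional mean $1+\chi^2\le e^{\chi^2}$ under $\mathbb P_\circ$. So $\mathcal L^2\exp(-\sum\chi^2)$ is a supermartingale, and at stopping $\mathbb E_\circ\mathcal L^2\le e^{700n\gamma^2}$. By Cauchy–Schwarz,

$$4/9\le\mathbb P_z(E_z)^2\le e^{700n\gamma^2}\,\mathbb P_\circ(E_z).$$

Summing over $z$ gives $e^{700n\gamma^2}\ge4|Z|\gamma^2/(27\epsilon^2)\ge85|Z|/(m\rho)^2$. ∎

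## B Proof of Lemma 3

Attach an independent sequence of successor samples to every pair, and let Step 3 read these sequences in order. Counts never exceed $NT$. For large $C$, the quantity $\iota$ exceeds any prescribed constant multiple of $\ln(KHNT/\delta)$. This makes each of the four failure probabilities below at most $\delta/4$. We first take $\Gamma=K\iota$.

**(A)** The map $u\mapsto f^u$ is 1-Lipschitz in the supremum norm. Rounding $u$ and clipping to $[0,1]$ gives a $1/(8NT)$-net of $\mathcal G$ with at most $(4NT+1)^K$ members. Order the at most $HNT$ sampled pairs by first appearance. When a pair first appears, its sequence is independent of the past.

By Hoeffding's inequality, a deviation above $\sqrt{\Gamma/(2n)}$ has probability at most $2e^{-\Gamma}$ for each position in this order, count $n$, and net function. Take a union bound and add the rounding error $1/(4NT)$.

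**(B)** Fix $j$ and $Y$. For each $x\in B$, fix a sign $\sigma_x$ and a count $n_x\in\{0,\dots,NT\}$. Let $X_{x,i}$ be $f_Y$ at the $i$-th successor of $x$, minus $Pf_Y(x)$. These variables are independent and centered. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, Markov's inequality gives

$$\sum_{x\in B}\sum_{i\le n_x}\big(\lambda_j\sigma_xX_{x,i}-\lambda_j^2X_{x,i}^2\big)\le\Gamma$$

except with probability $e^{-\Gamma}$. Take a union bound over the at most $(L+1)2^K(2NT+1)^K$ choices.

Let $r=(P-\widetilde P)f_Y(x)$. With the appropriate sign, the inner sum equals

$$n_x\big(\lambda_j|r|-\lambda_j^2(\widetilde{\mathrm{Var}}f_Y(x)+r^2)\big)\ge\frac{\lambda_jn_x}2\big(|r|-2\lambda_j\widetilde{\mathrm{Var}}f_Y(x)\big).$$

Choosing count zero for pairs outside $S$, and for pairs where the last expression is negative, proves (B).

**(C)** Apply Hoeffding's inequality to each fresh batch and take a union bound.

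**(D)** A Bernoulli variable $X$ of mean $p$ satisfies $\mathbb Ee^{p/2-X}\le1$. Hence $\exp(\bar n_x/2-n_x)$ is a supermartingale. Apply its maximal inequality and a union bound over $B$.

Now take $\Gamma=\ell d\iota$ with $\ell d<K$. Only (A) and (B) need new proofs. For (A), replace the net by the at most $2^d$ indicators of subsets of the support of $P(x)$. This bounds the total variation error by $\omega_x$.

For (B), the empirical Bernstein inequality (Maurer and Pontil 2009) implies that a Bernoulli mean $p$ and its $n$-sample frequency $\tilde p$ satisfy $|p-\tilde p|\le\sqrt{\iota\tilde p/n}+\iota/n$, except with probability $4e^{-\iota/5}$. Apply this to every successor of every $x\in B$, at every count. Centering $f_Y$ at its empirical mean and using Cauchy–Schwarz gives

$$|r|\le\sqrt{\frac{d\iota\,\widetilde{\mathrm{Var}}f_Y(x)}{n_x}}+\frac{d\iota}{n_x}\le2\lambda_j\widetilde{\mathrm{Var}}f_Y(x)+\frac{2d\iota}{\lambda_jn_x}.$$

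Since $|S|\le\ell$, (B) follows. ∎

## C Proof of Lemma 4

**Step 1: structure of the ladder.** For $x\in W$, Eq. (3) says that $Q_k(x)-R(x)$ equals

- $\widetilde PF_k(x)$ if $k\le\kappa_x$;
- $\widehat PF_k(x)$ if $\kappa_x<k<j_x$;
- the larger of the two if $k>\kappa_x$ and $k\ge j_x$.

At $k=\kappa_x$ we have $\widehat PF_k(x)>\widetilde PF_k(x)$. Backward induction on levels therefore shows that $Q_k$ and $F_k$ are non-decreasing in $k$.

Let $P_k$ be the transition function of $M_k$, and let $k'\ge k$. The same description shows that

$$(Q_{k'}-Q_k)(x)\ge P_k(F_{k'}-F_k)(x)\qquad\text{if }x\notin Y_k\text{ or }j_x\le k'.\tag{7}$$

Now suppose $x\in Y_k$ and $j_x>k$. Then $\kappa_x\ge k$ and $b_x>4^{j_x-1}\epsilon_0$, so

$$1\ge(\widehat P-\widetilde P)F_{\kappa_x}(x)>2^{\kappa_x+2j_x-2}\epsilon_0.$$

As $2^L\epsilon_0\ge1$ and $j_x\ge1$, the index $k'=\kappa_x+j_x$ is at most $L$. It exceeds $\kappa_x$, so monotonicity gives $(Q_{k'}-Q_k)(x)\ge(\widehat P-\widetilde P)F_{\kappa_x}(x)$. Thus

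$$2^{-k'}(Q_{k'}-Q_k)(x)\ge2^{j_x}\epsilon_0/4\qquad\text{for some }k'\in[j_x,L].\tag{8}$$

In particular, every pair of $Y_k$ has class at most $L$.

**Step 2: probability of meeting a poorly sampled repair.** Fix $k$, a starting state $s$, and any deterministic Markov policy $\pi$. All expectations below refer to running $\pi$ from $s$ in $M_k$. Let

$$\zeta=F_k(s)-V^\pi_{M_k}(s)=\mathbb E\sum_h\big(F_k(s_h)-Q_k(x_h)\big)\ge0.$$

For $k<j\le L$, let $\tau$ be the first visit to a pair of $Y_k$ with class at least $j$, and let $w_j=\mathbb P(\tau<\infty)$. For $k'\ge j$ we always have

$$(F_{k'}-F_k)(s_h)\ge(Q_{k'}-Q_k)(x_h)-\big(F_k(s_h)-Q_k(x_h)\big).$$

Eq. (7) applies before $\tau$. Iterating it gives

$$(F_{k'}-F_k)(s)+\zeta\ge\mathbb E\big[\mathbb 1[\tau<\infty]\,(Q_{k'}-Q_k)(x_\tau)\big].$$

Multiply by $2^{-k'}$ and sum over $j\le k'\le L$. The weights sum to at most 1 and all the differences are non-negative, so Eq. (8) yields

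$$2^jw_j\le4(\Phi_k(s)+\zeta)/\epsilon_0.\tag{9}$$

**Step 3: accumulated sampling error.** Let $f=f_{Y_k}$. Define $r(x)=(P-\widetilde P)f(x)$ on $Y_k$, and $r(x)=0$ elsewhere. Then $f$ is the optimal value function for transitions $P_k$ and rewards $R+r$.

Let $\Delta_j$ be the expected sum of $|r(x_h)|$ over visits to class-$j$ pairs of $Y_k$. Put $\Delta=\sum_j\Delta_j$ and $\mathsf V=\mathbb E\sum_h\mathrm{Var}_{P_k(x_h)}f$. A class-$j$ pair has $n_x\ge\Gamma/\lambda_j^2$. Applying (B) to each trajectory gives

$$\Delta_j\le2\lambda_j(\mathsf V+1),\qquad\Delta\le4\lambda_L(\mathsf V+1)\le(\mathsf V+1)/5.$$

On the other hand, $f(s_h)-P_kf(x_h)\ge r(x_h)$ and $f\in[0,1]$. Telescoping therefore gives

$$\mathsf V\le\mathbb E\sum_h\big(f(s_h)^2-(P_kf(x_h))^2\big)\le2\,\mathbb E\sum_h\big(f(s_h)-P_kf(x_h)\big)_+\le2+2\Delta.$$

Hence $\mathsf V\le4$ and $\Delta_j\le10\lambda_j$. This holds from every starting state. Restarting at $\tau$ improves it to $\Delta_j\le10\lambda_jw_j$ for $j>k$. With Eq. (9),

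$$\Delta\le10\lambda\Big(2^{k+1}+\frac{4L(\Phi_k(s)+\zeta)}{\epsilon_0}\Big)\le e_k(s)+\alpha\zeta.$$

**Step 4: conclusion.** We have

$$f(s)-F_k(s)=\max_\pi\Big\{\mathbb E\sum_hr(x_h)-\zeta\Big\}.$$

For every $\pi$, the expression in braces is at most $e_k(s)+(\alpha-1)\zeta\le e_k(s)$. For $\pi=\pi_k$ we have $\zeta=0$, and it is at least $-e_k(s)$. ∎

## D Proof of Proposition 1

Let $k=K/2$. Keep the most common Hamming weight $w$ in a Gilbert–Varshamov code of length $k$. This gives $Z\subseteq\{0,1\}^k$ with $|Z|\ge e^{k/8}/(k+1)$ and $\langle a,z\rangle\le w-k/8$ for distinct $a,z\in Z$.

Use $\top$, $\bot$, $t_i$, $x_i$, $B$ and lotteries as in Sec. 4, with the $t_i$ at level 3. Let $B'=\{x_i:i>k\}$. Level 2 has the following states, each of which also offers a move to any $t_i$ with $i>k$.

- For $a\in Z$, the state $g_a$ offers the lottery $\frac1k\sum_{i\le k}a_iu_i$ and the constant lottery $w/k-1/8$.
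- The state $o_0$ offers the constant lottery $w/k-1/8$.
- The state $o_1$ offers the constant lottery $w/k$.

In the model, action $a$ at the initial state leads to $g_a$. In environment $z$, it leads to $o_1$ if $a=z$ and to $o_0$ otherwise. In that environment, $x_i$ reaches $\top$ with probability $z_i$ for $i\le k$, and with probability 0 for $i>k$.

If $Y$ does not contain $B'$, all these level-2 states have value 1. If $Y=B$, then $f_B(g_a)=w/k-\mathbb 1[a\ne z]/8$, which is the value of the real successor. This proves the second claim and shows that $f_B=V_M^\star$. Repairs in $B$ only lower values, so $v_B=v^\star_M$.

Success requires choosing $z$ with probability at least $1/2$. Until the learner plays $z$, its observations coincide with those from the environment in which every initial action leads to $o_0$. In that environment it tries at most $n$ initial actions, and its output gives probability at least $1/2$ to at most two. For uniformly random $z$, it therefore succeeds with probability at most $(n+2)/|Z|$. Hence $n\ge2|Z|/3-2=e^{\Omega(K)}$. ∎
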